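# Non-oscillation of the n-period costs in tame Markovian decision problems of finite rank

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The sensitive criteria of undiscounted dynamic programming rest on the behaviour of $V_n-ng$, where $V_n$ are the minimal expected $n$-period costs and $g=\lim V_n/n$. With finitely many states and actions this sequence is asymptotically periodic (Schweitzer and Federgruen [14]). The same holds for finitely many states and compact action sets if the optimality equation has a solution with constant $g$ (Akian and Gaubert [1]).

Wijngaard [16] obtained sensitive optimal strategies for compact, continuous families of quasi-compact processes on a general state space, provided that the number of ergodic sets does not jump. He gave an example in which it does jump and the bias is unbounded, and he ended with the question whether $V_n-ng$ converges to the optimal bias. In his example $V_n-ng$ has order $-\sqrt n$. In the presence of jumps one should therefore ask whether $ng$ can be replaced by a non-oscillating function of $n$ which leaves an asymptotically periodic remainder.

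For finite stochastic games Bewley and Kohlberg [3] approximated $V_n$ by fractional powers of $n$, with error $O(\log n)$. For a nonexpansive map $T$ of $\mathbb R^N$ definable in an o-minimal structure, Bolte, Gaubert and Vigeral [4], extending Neyman [12], proved that $T^nx=ng+o(n)$. They obtained a power saving for polynomially bounded structures. These structures do not suffice for a continuum of states, because integration produces logarithms.

In this paper we prove that, in every o-minimal structure, a definable map $T$ of $\mathbb R^N$ which is nonexpansive in the maximum norm satisfies
$$T^nx=h(n)+\text{a periodic sequence}+o(1),$$
where $h$ is independent of $x$ and its coordinates lie in a Hardy field (theorem 9). For other definable norms the remainder is bounded (theorem 6).

We apply this to decision problems on a Euclidean state space with bounded, globally subanalytic data and a transition law of finite rank (theorem 10). Suppose that the transition law is a mixture of finitely many fixed distributions. Then in each state $V_n-ng$ is asymptotically periodic or tends to $+\infty$ or to $-\infty$. No compactness, continuity or condition on the ergodic sets is needed.

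Two examples mark the limits of the result. With two actions and polynomial data, $h$ may already involve the inverse of the logarithmic integral. With quasi-compactness instead of finite rank, the theorem is false. We obtain no formula for $h$ in general, and we do not claim that the limit of the remainder is the bias of a stationary strategy.

## 1. Preliminaries

We fix an o-minimal structure on the real field in which $\exp$ is definable. The last requirement is no restriction (Speissegger [15]). The main example is $\mathbb R_{\rm an,exp}$ [9], which contains all globally subanalytic sets, and so all semi-algebraic sets.

We use definable choice, smooth cell decomposition and the inequality $\dim(\overline Z\setminus Z)<\dim Z$; see [8]. Up to a set of smaller dimension, a $k$-dimensional definable set is a finite union of graphs of $C^1$ maps over open subsets of coordinate $k$-planes, with partial derivatives bounded by 1. To see this, partition the smooth points according to the largest Plücker coordinate of the tangent space and decompose into cells.

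By a *Hardy field* we shall mean a set $H$ of germs at $t=+\infty$ of real $C^1$ functions which contains $t$ and is closed under differentiation and under all definable functions $\mathbb R^p\to\mathbb R$. The germs of definable functions form a Hardy field. By Zorn's lemma there is a maximal one. **From now on $H$ is a maximal Hardy field.**

The indicator of a definable set is eventually constant along each $f\in H^p$, since it is continuous there. With definable choice it follows that $H$ is an elementary extension of the given structure: a formula holds in $H$ if and only if it holds for all large $t$ ([9], section 5). Thus the o-minimal facts above hold in $H$. Sets and functions definable with parameters from $H$ are called *$H$-definable*. They can also be read as real sets and functions depending on $t$.

Write an $H$-definable function as $\psi(y)=\Psi(f,y)$, with $\Psi$ definable and $f\in H^p$. If $p$ is minimal, $f$ lies in no definable set with empty interior. Hence, outside a nowhere dense $H$-definable set, $\psi$ is jointly $C^1$ in $(t,y)$, and $\partial_t\psi=D_f\Psi\cdot f'$ is again $H$-definable.

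Every element of $H$ is eventually monotone. So a bounded element has an integrable derivative, and an element is integrable if and only if it is summable along an arithmetic progression. If $f,m\in H$ and $m\to\infty$, l'Hôpital's rule gives
$$\lim f/m=\lim f'/m'. \tag{1}$$
We use (1) freely to differentiate estimates between elements of $H$. We write $m^\dagger=m'/m$.

The second part of the next lemma adapts a classical argument; see Rosenlicht [13].

**Lemma 1.**

*i. Let $k\ge1$ and let $F:H^k\to H^k$ be $H$-definable. No $C^1$ germ $y$ with $y'=F(y)$ eventually avoids every nowhere dense $H$-definable set.*

*ii. Let $\varphi:H\to H$ be $H$-definable, continuous in $(t,r)$ and Lipschitz in $r$. Every solution of $r'=\varphi(r)$ belongs to $H$. In particular $H$ is closed under integration.*

**Proof.** i. Suppose that $y$ is such a germ. For each $H$-definable $\psi$ the germ $\psi(y)$ is $C^1$, with derivative $(\partial_t\psi+D\psi\cdot F)(y)$. These germs therefore form a Hardy field. By maximality $y\in H^k$, and then $y$ does not avoid the set $\{y\}$.

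ii. Suppose $r\notin H$ and let $f\in H$. If $f'=\varphi(f)$, uniqueness of solutions shows that eventually $r\ne f$. Otherwise $f'-\varphi(f)$ eventually has a strict sign. All late zeros of $r-f$ are then crossings in the same direction, so there is at most one. Thus $r$ eventually avoids every finite subset of $H$, contrary to i. □

## 2. Existence of a non-oscillating approximate orbit

In this section $T:\mathbb R^N\to\mathbb R^N$ is definable and nonexpansive for a definable norm $\|\cdot\|$. We scale this norm so that it dominates the maximum norm $|\cdot|$.

Put $Q=I-T$. The triangle inequality gives
$$\|\xi-\eta\|\le\|\xi-\eta+\tau(Q\xi-Q\eta)\|,\qquad\tau\ge0. \tag{2}$$
The *defect* of a $C^1$ curve $h$ is $\rho(h)=h'+Qh$. Letting $\tau\downarrow0$ in (2), we get for any two such curves
$$\|h-\tilde h\|'\le\|\rho(h)-\rho(\tilde h)\|\quad\text{almost everywhere}. \tag{3}$$

We want an $h\in H^N$ with integrable defect. **Up to theorem 6 we assume that there is none.** The successive approximations then define nested balls without a common point in $H^N$, as with the pseudo-Cauchy sequences of asymptotic differential algebra [2]. We shall show that this is incompatible with the maximality of $H$.

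Fix a real solution $x(t)$ of $x'+Qx=0$. It need not belong to $H^N$. For $h\in H^N$ let $m_h\in H$ be a primitive of $\|\rho(h)\|$. Then $m_h\to\infty$, and $x-h=O(m_h)$ by (3). Put
$$M=\{m\in H: m\ge m_h\text{ for some }h\in H^N\}.$$
In this section $m,n,\mu$ denote elements of $M$ until the last statement of theorem 6. "For small $n$" means for all $n$ below some element of $M$.

**Lemma 2.**

*i. For each $m\in M$ there is an $h_m\in H^N$ with $m_{h_m}=o(m)$. Consequently $\rho(h_m)=o(m')$, $x-h_m=o(m)$, and $M$ is closed under multiplication by positive reals.*

*ii. No $h\in H^N$ satisfies $h-x=O(m)$ for all $m\in M$.*

**Proof.** i. We may assume $m=m_h$. The equation
$$m^\dagger w+h'+Q(h+w)=0$$
is a fixed point equation for a contraction with factor $1/(1+m^\dagger)$. Its unique solution is definable from the data, so $w\in H^N$. By (2) with $\tau=1/m^\dagger$ we have $\|w\|\le\|\rho(h)\|/m^\dagger=m$. Now (1) gives $\rho(h+w)=w'-m^\dagger w=o(m')$. Take $h_m=h+w$.

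ii. Suppose that $h$ is such an element. Then $h-h_m=o(m)$ and $h'-h_m'=o(m')$ for all $m$. So the function
$$\varphi(r)=\min\{\|h'+Q(h+w)\|:\|w\|\le|r|\}$$
satisfies $\varphi(m)=o(m')$ for all $m\in M$.

By lemma 1 there is a positive $r\in H$ with $r'=\varphi(r)$. Let $w\in H^N$ attain the minimum for this $r$. If $r$ were bounded, $\rho(h+w)$ would be integrable. So $r\to\infty$ and $\rho(h+w)=O(r')$. Hence $r\in M$, and $r'=\varphi(r)=o(r')$, which is impossible. □

**Lemma 3.** *There are an integer $k\ge1$, a coordinate projection $\pi:H^N\to H^k$ and an $H$-definable map $z:H^k\to H^N$ with the following properties. Put $y_m=\pi h_m$ and $B_m=\{y:|y-y_m|\le m\}$.*

*i. Every nowhere dense $H$-definable subset of $H^k$ misses some cube $B_m$.*

*ii. On some cube $z$ is $C^1$, its partial derivatives in $y$ are bounded by 1, and $\pi z(y)=y$. For small $n$ we have $z(y_n)-h_n=o(n)$.*

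**Proof.** Note that $B_n\subset B_m$ if $n\le m/2$. Call an $H$-definable set *adherent* if for each $m\in M$ it contains a point $\xi$ with $\xi-x=O(m)$. By lemma 2 we may replace $O(m)$ by $o(m)$ here. The set $H^N$ is adherent. If a finite union is adherent, so is one of its members.

Let $k$ be the least dimension of an adherent set. By lemma 2, $k\ge1$. By section 1 there is an adherent graph $z(D)$ over an open subset $D$ of a coordinate $k$-plane, with partial derivatives bounded by 1.

Let $Y$ be nowhere dense and $H$-definable. We may assume that $Y$ is closed and contains the boundary of $D$. By minimality of $k$, the set $Z=z(D\setminus Y)$ is adherent.

Suppose that $Y$ meets every cube. Given $m$, take $y\in D\setminus Y$ with $z(y)-x=O(m)$, and join $y$ by a segment to a point of $Y\cap B_m$. Along this segment $z$ is Lipschitz up to the first point of $Y$. Its limit there belongs to $\overline Z\setminus Z$ and is within $O(m)$ of $x$. So $\overline Z\setminus Z$ is adherent, contrary to the choice of $k$. This proves i.

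The set $D$ meets every cube and its boundary misses one, so $D$ contains a cube. For small $n$ there is a $y$ in this cube with $z(y)-h_n=o(n)$. Then $y-y_n=o(n)$, and ii follows. □

A property holds *generically* if it holds on some cube. Applying lemma 3 to boundaries, we see that every $H$-definable property either holds generically or fails generically. To prove that it holds generically, it is therefore enough to find one point in each cube where it holds. Every $H$-definable function is generically $C^3$ in $y$.

Errors of position are measured by $m$ and errors of velocity by $m'$. We need a rate of exchange between the two, and we distinguish two cases.

*Case 1.* There is a positive $\lambda\in H$ such that $\lambda\le m^\dagger$ for all $m\in M$, and such that for each $m$ there is an $n$ with $n'/\lambda\le m$.

*Case 2.* There is no such $\lambda$.

In case 2 the set $M$ is closed under square roots and logarithms. Indeed, if $m_0\in M$ and $\sqrt{m_0}\notin M$, then $\lambda=(\sqrt{m_0})^\dagger$ gives case 1, since $n'/\lambda\le3n$ for $n\le m_0$. If $M$ is closed under square roots and $\log m_0\notin M$, then $\lambda=(\log m_0)^\dagger$ gives case 1, since $n'/\lambda\le2n\log m_0\le n^2$ for $n\le m_0$. In both instances $\lambda\le m^\dagger$ holds because the quotient of $m$ by $\sqrt{m_0}$, respectively by $\log m_0$, increases to infinity.

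We now define a variable $\zeta$, centres $\zeta_m$ and a positive $H$-definable function $\Lambda(\zeta)$. In case 1 put $\zeta=y$, $\zeta_m=y_m$ and $\Lambda=\lambda$.

In case 2 put $\theta_m=\log m^\dagger$. For $n\le m$ we have
$$m^\dagger/(\log m)^2\le n^\dagger\le2m^\dagger,$$
the first inequality because its left side is integrable and $n^\dagger$ is not. So $\theta_n-\theta_m=o(m)$. Consider the cubes $B_m\times[\theta_m-m,\theta_m+m]$. There are two possibilities.

- Every nowhere dense $H$-definable subset of $H^{k+1}$ misses one of them. Then put $\zeta=(y,\theta)$, $\zeta_m=(y_m,\theta_m)$ and $\Lambda=e^\theta$. From now on "generically" refers to these cubes.
- Some nowhere dense $H$-definable set meets all of them. Its fibres over $y$ are generically finite. So the graph of some $H$-definable function $\theta(y)$ meets all these cubes, and for each $\mu$ we have $|\theta(y)-\theta_\mu|\le\mu$ generically. Put $\zeta=y$, $\zeta_m=y_m$ and $\Lambda=e^{\theta(y)}$.

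In all cases we have, for each $m$ and for small $n$,
$$n+n'/\Lambda(\zeta_n)\le m,\qquad n\Lambda(\zeta_n)+n'\le m'. \tag{4}$$
In case 1 this follows from the definition of $\lambda$. In case 2 take $\mu=\frac14\log m$. For small $n$ the quotient $\Lambda(\zeta_n)/n^\dagger$ lies between $m^{-1/2}$ and $m^{1/2}$, and (4) follows once $n\le\log m$.

An $H$-definable function $\psi(\zeta)$ is *small* if for each $m$ we have $|\psi|\le m$ generically. It is *negligible* if for each $m$ we have $|\psi|\le m'$ generically.

**Lemma 4.** *For every real $\delta>0$, a small function is $\delta$-Lipschitz on some cube.*

**Proof.** It is enough to show, for scalar $\psi$ and every real $\delta>0$, that $|\partial_i\psi|\le\delta$ generically. Otherwise there is a cube, of radius $m$ say, on which $\psi$ has constant sign and $|\partial_i\psi|>\delta$. Then $|\psi|\ge\delta m/2$ on the concentric cube of half the radius, so $\psi$ is not small. □

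Put $v(y,q)=\partial_tz(y)+Dz(y)q$. For $y\in H^k$ in a small cube, the chain rule gives $z(y)'=v(y,y')$.

**Lemma 5.** *There are $H$-definable functions $w(\zeta)\in H^N$ and $F(\zeta)\in H^k$ such that*

*i. $w$ is small and $e:=v(y,F)+Q(z+w)$ is negligible;*

*ii. for each $m$ we have $|F-y_m'|\le m'$ generically.*

**Proof.** The expression $\Lambda\|w\|+\|v(y,F)+Q(z(y)+w)\|$ is continuous and coercive in $(w,F)$. Choose a minimizer definably.

At $\zeta_n$ we may compare with the choice $w=h_n-z(y_n)$, $F=y_n'$. By lemma 3 and (1) this choice has $w=o(n)$ and $e=o(n')$. So the minimum at $\zeta_n$ is at most $n\Lambda(\zeta_n)+n'$, and i follows from (4).

Suppose that ii fails for $m$, so that $\nu:=|F-y_m'|>m'$ generically. Fix a real $\delta>0$. By finite partitions and lemma 4, the following statements hold on a cube of radius $n=o(m)$:

- $(F-y_m')/\nu$ is within $\delta$ of a real vector $b$ with $|b|=1$;
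- $Dz$ is within $\delta$ of a real matrix $E$ with $\pi E=I$;
- $\|w\|\le3\delta n$ and $\|e\|\le\delta m'$.

Take the point obtained from $\zeta_n$ by replacing $y_n$ by $y=y_n+nb$. At this point put $\xi=z+w$. Then
$$\xi-h_n=n(Eb+O(\delta)).$$
Moreover $-Q\xi=z(y)'+Dz(y)(F-y')-e$. The three quantities $z(y)'-h_n'$, $y'-y_m'$ and $\rho(h_n)$ are $o(m')$. Hence
$$Q\xi-Qh_n=-\nu(Eb+O(\delta)).$$
The implied constants depend only on $N$ and the norm. Now (2) with $\tau=n/\nu$ gives $\|Eb\|=O(\delta)$. Since $\|Eb\|\ge1$, this is false for small $\delta$. □

**Theorem 6.** *Let $T:\mathbb R^N\to\mathbb R^N$ be definable and nonexpansive for a definable norm. There is an $h\in H^N$ with integrable defect. Its derivative converges to a finite limit, and, summing over large integers $n$,*
$$\sum_n\|h(n+1)-Th(n)\|<\infty. \tag{5}$$
*In particular $T^nx_0-h(n)$ is bounded for every $x_0\in\mathbb R^N$.*

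**Proof.** We derive a contradiction from the standing assumption in each of the two cases.

*Case 1.* Put $\xi=z+w$ and
$$\psi=\|\partial_t\xi+D\xi\cdot F+Q\xi\|.$$
If $\tilde y'=F(\tilde y)$, then $\psi(\tilde y)$ is the norm of the defect of $\xi(\tilde y)$. At $y_n$ the vector inside the norm equals
$$e+(w(y_n))'+Dw\cdot(F-y_n').$$
By lemmas 4 and 5 and by (1), $\psi$ is negligible. Hence $\psi/\lambda$ is small. Choose $m_1$ so that $w$ and $\psi/\lambda$ are $\frac14$-Lipschitz on $B_{m_1}$, and so that $\xi$ and $F$ are jointly $C^1$ there.

The curve $y=\pi x$ eventually lies in every cube. So for each $m$
$$w(y)=o(m),\qquad\psi(y)=o(m'),\qquad\xi(y)-x=o(m).$$
Let $\tilde y$ solve $\tilde y'=F(\tilde y)$ with $\tilde y(t_0)=y(t_0)$, and put $D=\|\xi(\tilde y)-x\|$. As long as $\tilde y$ is in $B_{m_1}$ we have $|\tilde y-y|\le D+\|w(\tilde y)\|$, and therefore
$$|\tilde y-y|\le2D+2\|w(y)\|.$$
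By (3),
$$D'\le\psi(\tilde y)\le\psi(y)+\tfrac12\lambda\,(D+\|w(y)\|).$$
Since $\lambda\le m^\dagger$, we obtain for each $m$
$$(D/m)'\le m^\dagger\left(o(1)-\tfrac12D/m\right), \tag{6}$$
where the term $o(1)$ does not depend on $t_0$.

First take $m=m_1$ and $t_0$ large. Then $D\le m_1/4$ persists, so $\tilde y$ exists and stays in $B_{m_1}$ for all $t\ge t_0$. Next, $m^\dagger$ is not integrable, so (6) gives $D=o(m)$ for every $m$. Thus $\tilde y$ eventually lies in every cube. By lemma 3 it eventually avoids every nowhere dense $H$-definable set. This contradicts lemma 1.

*Case 2.* Fix one coordinate of $y_m'$ and call it $c_m$. Say that an $H$-definable function $f(\zeta)$ *fits* if for each $m$ we have $|f-c_m|\le m'$ generically. By lemma 5 such a function exists, and adding a negligible function preserves the property. Choose a fitting $f$ which depends on as few coordinates of $\zeta$ as possible. We show that some constant fits.

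Put $\Gamma=\max_i|\partial_if|$. If $\Gamma=0$ generically we are done, so let $\Gamma>0$. The function $\Gamma$ is negligible: if $\Gamma>m'$ generically, then $f$ varies by more than $2m'$ on every small cube. There are again two possibilities.

(a) For some $m$, generically $|\partial_j\Gamma|\le\Gamma/m$ for all $j$. On a small cube $\Gamma$ is then within a factor 2 of a constant $\gamma\in H$. Since $\Gamma$ is negligible and $M$ is closed under logarithms, $\gamma\le n^\dagger$ for all $n$. Since case 1 fails, there is an $m_1$ with $\gamma m_1<n'$ for all $n$. On a small cube of radius at most $m_1$, the function $f$ differs from its value at the centre by $O(\gamma m_1)$. This is negligible, so that value fits.

(b) For some $j$ the function $\omega=\Gamma/|\partial_j\Gamma|$ is small. Then $f$ depends on $\zeta_j$. By lemma 4 there is a cube on which $|\partial_j\omega|\le\frac12$ and $\partial_j\Gamma$ has constant sign. Move parallel to the $j$-th axis, with arc length $s$, in the direction in which $\Gamma$ decreases. Then
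$$\partial_s(\omega\Gamma)=\Gamma\,\partial_s\omega-\Gamma\le-\tfrac12\Gamma\le-\tfrac12|\partial_sf|.$$
So moving $\zeta$ to the face of the cube changes $f$ by at most $2\omega(\zeta)\Gamma(\zeta)$. This is negligible, because generically $2\omega\Gamma\le2\sqrt m\,(\sqrt m)'=m'$. We have found a fitting function of fewer coordinates. Hence (b) does not occur.

Treating all coordinates in this way, we get a $c\in H^k$ with $|c-y_m'|\le m'$ for all $m$. A primitive of $c$ belongs to $H^k$ and is within $O(m)$ of $y_m$ for all $m$. It therefore lies in every $B_m$, contrary to lemma 3.

So some $h\in H^N$ has integrable defect. By (3) with $\tilde h=0$ we have $h=O(t)$. Hence $h'$ has a finite limit and $h''$ is integrable. The identity
$$h(n+1)-Th(n)=h(n+1)-h(n)-h'(n)+\rho(h)(n)$$
gives (5). The last assertion follows from (5) and nonexpansiveness. □

## 3. Convergence of the remainder

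In this section $T$ is definable and nonexpansive in the maximum norm, and $h$ is as in theorem 6. Rotations of the Euclidean plane show that some condition on the norm is needed. We use two known results.

**(P)** For each $N$ there is an integer $d\ge1$ with the following property. If $f$ maps a closed subset of $\mathbb R^N$ into itself, is nonexpansive in the maximum norm and has a fixed point, then $f^{dn}x$ converges for every $x$. This is due to Weller, Nussbaum, Sine and others; see [10], chapter 4.

**(CL)** Let $X\subset\mathbb R^N\times\mathbb R^N$ be a relation such that $J_\tau=(I+\tau X)^{-1}$ is an everywhere defined nonexpansive map for each $\tau>0$. Then $\Sigma(s)x=\lim_nJ_{s/n}^nx$ defines a continuous semigroup of nonexpansive maps on the closure of the domain of $X$ (Crandall and Liggett [7]).

Put
$$S_t(x)=T^d(h(t)+x)-T^dh(t),\qquad R_t=I-S_t.$$
These maps are $H$-definable, $S_t$ is nonexpansive, and $S_t(0)=0$.

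Fix $x_0\in\mathbb R^N$ and a progression $t_k=t_0+kd$ of large integers. A subscript $k$ on a germ denotes its value at $t_k$. By (5) the bounded sequence $e_k=T^{t_k}x_0-h(t_k)$ satisfies
$$\sum_k|e_{k+1}-S_ke_k|<\infty.$$
Hence for each bounded $w\in H^N$ there is a summable sequence $\sigma_k$ with
$$|e_{k+1}-w_{k+1}|\le|e_k-w_k|+|(Rw)_k|+\sigma_k. \tag{7}$$

Let $\Omega$ be the set of limit points of $(e_k)$. The maps $x\mapsto T(h(t)+x)-Th(t)$ converge pointwise, since bounded elements of $H$ converge. So they converge locally uniformly to a nonexpansive map $T_\infty$ which fixes 0, and $S_t\to S_\infty=T_\infty^d$. We have $S_\infty\Omega=\Omega$, and by (P) the iterates of $S_\infty$ converge uniformly on $\Omega$. Therefore $S_\infty$ is the identity on $\Omega$, that is,
$$R_tx\to0\qquad(x\in\Omega). \tag{8}$$

It remains to exclude slow motion, which may take place on a continuum of time scales. A *rate* is a positive, non-integrable $\lambda\in H$ with $\lambda\to0$. The *$\lambda$-length* of an interval of indices is the sum of the $\lambda_k$ over it. Put
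$$C_\lambda=\{\lim w: w\in H^N\text{ bounded},\ |Rw|\le\lambda\}.$$
This set is closed, being the zero set of the 1-Lipschitz function $x\mapsto\lim_t\operatorname{dist}(x,\{w:|R_tw|\le\lambda(t)\})$.

A point is *still* at rate $\lambda$ if it is the limit of some $w\in H^N$ with $Rw=o(\lambda)$. Let $U_k(s)=S_{l-1}\circ\dots\circ S_k$, where $l\ge k$ is the first index with $\lambda_k+\dots+\lambda_{l-1}\ge s$. The next lemma rests on a semigroup approximation of the kind studied in [5] and [7].

**Lemma 7.** *Let $\lambda$ be a rate.*

*i. If along some sequence $k_j\to\infty$ we have $U_{k_j}(s)x\to x$ for all $s\ge0$, then $x$ is still.*

*ii. For $x\in C_\lambda$ the limit $\hat x=\lim_{s\to\infty}\lim_{k\to\infty}U_k(s)x$ exists and is still.*

**Proof.** For $z\in\mathbb R^N$ and real $\tau>0$, the equation $w+\tau Rw/\lambda=z$ has a unique solution $w\in H^N$, and $|w|\le|z|$. Put $J_\tau z=\lim w$. By (2), applied to $R$, the maps $J_\tau$ are nonexpansive and are the resolvents of the relation
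$$X=\{(\lim w,\lim Rw/\lambda): w\text{ and }Rw/\lambda\text{ bounded}\}.$$

With $\gamma_l=\lambda_l/\tau$ the equation for $w$ reads $(1+\gamma_l)w_l=S_lw_l+\gamma_lz$. So every sequence with $x_{l+1}=S_lx_l$ satisfies
$$(1+\gamma_l)|x_{l+1}-w_l|\le|x_l-w_l|+\gamma_l|x_{l+1}-z|.$$
Fix $x$ and $k_j\to\infty$, and put $D(s,z)=\limsup_j|U_{k_j}(s)x-z|$. We iterate the last inequality. Since $\gamma_l\to0$ and the increments of $w_l$ are summable, Fatou's lemma gives
$$D(s,J_\tau z)\le e^{-s/\tau}|x-J_\tau z|+\frac1\tau\int_0^se^{-(s-r)/\tau}D(r,z)\,dr. \tag{9}$$

i. Here $D(s,z)=|x-z|$. With $z=x$, (9) gives $J_1x=x$. The corresponding $w$ tends to $x$, and $Rw=\lambda(x-w)=o(\lambda)$.

ii. For $x\in C_\lambda$ we have $|x-J_\tau^nx|\le n\tau$, and $D(s,x)\le s$ as in (7). Let $G_n$ be a sum of $n$ independent standard exponential variables. The functions $\mathbb E|s-\tau G_n|$ satisfy the recursion (9) with equality if $|x-J_\tau z|$ is replaced by $n\tau$. By induction,
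$$D(s,J_\tau^nx)\le\mathbb E|s-\tau G_n|.$$
For $\tau=s/n$ the right side is at most $s/\sqrt n$. Hence $U_k(s)x\to\Sigma(s)x$, with $\Sigma$ as in (CL).

The same argument, with a constant factor, applies to every point of the domain of $X$. By nonexpansiveness the convergence extends to the closure of this domain.

The semigroup fixes 0. By (P), applied to $\Sigma(\sigma/d)$, the sequence $\Sigma(n\sigma)x$ converges for each $\sigma>0$. All rational $\sigma$ give the same limit $\hat x$. So $\hat x$ is fixed by the whole semigroup, and $\Sigma(s)x\to\hat x$. By i, $\hat x$ is still. □

**Lemma 8.** *The set $\Omega$ meets $C_\lambda$ for every rate $\lambda$.*

**Proof.** Call a nonempty compact set $K\subset\Omega$ *$\lambda$-retaining* if there are intervals $I_j$ of indices, moving to infinity, with $\lambda$-length tending to infinity and
$$\max_{k\in I_j}\operatorname{dist}(e_k,K)\to0.$$
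The set $\Omega$ is $\lambda$-retaining. The property passes to intersections of chains, so each $\lambda$-retaining set contains a minimal one.

If $K$ is minimal, then for any such intervals and any $x\in K$
$$\min_{k\in I_j}|e_k-x|\to0. \tag{10}$$
Otherwise a neighbourhood of $x$ could be removed from $K$.

Call $K$ *bad* if, for some rate $\lambda$, it is $\lambda$-retaining and disjoint from $C_\lambda$. We have to show that there are no bad sets.

*Claim.* If $K$ is bad, then for every sufficiently small $r>0$ there is a point $c$ with $\operatorname{dist}(c,K)\le r/4$ such that the sphere $\{x:|x-c|=r\}$ contains a bad subset of $K$.

To prove this we may assume that $K$ is minimal for $\lambda$. By lemma 7i it is not a single point. Let $r<\frac12\operatorname{diam}K$ and $0<\varepsilon<\min\{r/4,\operatorname{dist}(K,C_\lambda)\}$. Take a finite $\varepsilon/4$-net $K_0\subset K$ and put
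$$\mu=\min\{|Rw|:\operatorname{dist}(w,K_0)\le\varepsilon/2\}\in H.$$
Then $\mu>\lambda$ by the choice of $\varepsilon$, and $\mu\to0$ by (8). So $\mu$ is a rate. By its definition $K\cap C_{\mu/2}=\emptyset$, and some $x'\in C_\mu$ is within $\varepsilon/2$ of a point $x\in K$. Let $c$ be the still point which lemma 7ii assigns to $x'$ at rate $\mu$.

Divide each $I_j$ into three consecutive parts whose $\lambda$-lengths tend to infinity. By (10), in the first part $e_k$ comes within $o(1)$ of $x$. By lemma 7ii and nonexpansiveness, after a further interval of bounded $\mu$-length it is within $\varepsilon$ of $c$. Since $\mu>\lambda$, this happens before the third part. In particular $\operatorname{dist}(c,K)\le\varepsilon$. In the third part, again by (10), $e_k$ approaches a point of $K$ whose distance from $c$ exceeds $r$.

So for each small $\delta>0$ and large $j$, the sequence $|e_k-c|$ crosses $[r-\delta,r]$ upwards within $I_j$. Since $c$ is still at rate $\mu$, (7) shows that the $\mu$-length of this crossing tends to infinity. Letting $\delta\downarrow0$, we see that $K\cap\{x:|x-c|=r\}$ is $\mu$-retaining. It is then also $\mu/2$-retaining, and it is disjoint from $C_{\mu/2}$. This proves the claim.

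Suppose now that a bad set exists. The claim gives bad sets $K_1\supset K_2\supset\cdots$, decreasing radii $r_i$, centres $c_i$ and points $x_i\in K_i$ such that
$$|x_i-c_i|\le r_i/4,\qquad K_{i+1}\subset\{x:|x-c_i|=r_i\}.$$
Take $x\in\bigcap K_i$. The vectors $b_i=(c_i-x)/r_i$ have norm 1, so $|b_i-b_j|\le\frac14$ for some $i<j$. Then $|x_j-x-r_jb_i|\le r_j/2$, and
$$|c_i-x_j|\le(r_i-r_j)+r_j/2<r_i.$$
This contradicts $x_j\in K_{i+1}$. □

**Theorem 9.** *Let $T:\mathbb R^N\to\mathbb R^N$ be definable and nonexpansive in the maximum norm. Let $h$ be as in theorem 6 and $d$ as in (P). For every $x_0$, the sequence $T^nx_0-h(n)$ converges along each residue class modulo $d$.*

*Moreover, for each residue class and each $\varepsilon>0$ there is an $\tilde h\in H^N$ such that, along this class,*
$$\limsup_n|T^nx_0-\tilde h(n)|\le\varepsilon,\qquad\sum_n|\tilde h(n+d)-T^d\tilde h(n)|<\infty.$$

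**Proof.** The closed sets $C_\lambda$ form a chain. By lemma 8 and compactness, some $x^*\in\Omega$ belongs to all of them. Given a real $\varepsilon>0$, let $w\in H^N$ minimize $|Rw|$ subject to $|w-x^*|\le\varepsilon$.

Then $|Rw|\le\lambda$ for every rate $\lambda$, in particular for $\lambda=1/t$. If $|Rw|$ were not integrable, $\frac12|Rw|$ would be a rate. So $|Rw|$ is integrable.

By (7), $|e_k-w_k|$ converges. Its limit is at most $\varepsilon$, because $x^*\in\Omega$. Hence $\limsup|e_k-x^*|\le2\varepsilon$ for every $\varepsilon$, and $e_k\to x^*$. For the last statement take $\tilde h=h+w$. □

## 4. Decision problems on a general state space

Let $V$ be a subset of a Euclidean space. In state $u\in V$ an action $a$ is chosen from a nonempty subset $A(u)$ of another Euclidean space. The costs are $c(u,a)$ and the next state has distribution $P(u,a,\cdot)$. We make two assumptions.

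i. The transition law has finite rank:
$$P(u,a,\cdot)=\sum_{j=1}^Np_j(u,a)\,\nu_j.$$
Each $\nu_j$ is a finite signed measure on $V$, consisting of finitely many atoms and a part with a globally subanalytic Lebesgue density.

ii. The set of admissible pairs $(u,a)$ is globally subanalytic. The functions $c,p_1,\dots,p_N$ on it are bounded and globally subanalytic.

We call the transition law a *mixture* if all $p_j$ are nonnegative and all $\nu_j$ are probability measures.

The stationary strategies form a quasi-compact problem with the product property in the sense of [16]. The number of ergodic sets may jump, and the example of [16] is included. In this section the o-minimal structure is $\mathbb R_{\rm an,exp}$. We allow arbitrary bounded Borel terminal costs $V_0$.

**Theorem 10.** *Under assumptions i and ii there is a function $W(t,u)$, independent of $V_0$, with $W(\cdot,u)\in H$ for every $u$ and with the following properties.*

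*a. The difference $V_n(u)-W(n,u)$ is bounded, uniformly in $u$ and in large $n$. The limit $g(u)=\lim V_n(u)/n$ exists, and $V_n(u)-ng(u)$ is bounded or tends to $+\infty$ or to $-\infty$.*

*b. Let the transition law be a mixture, and let $d$ be as in (P). Then for each $u$ the difference $V_n(u)-W(n,u)$ converges along each residue class modulo $d$. Each of the sequences $V_n(u)-ng(u)$ and $V_n(u)-V_n(u')$ is asymptotically periodic or tends to $+\infty$ or to $-\infty$.*

*c. For a mixture and any $\varepsilon>0$ there are Borel decision rules $f_1,f_2,\dots$ such that, for all $n$ and $u$, the strategy $(f_n,\dots,f_1)$ has expected total costs at most $V_n(u)+\varepsilon$. They can be chosen so that, for each $u$, every coordinate of $f_n(u)$ is eventually monotone along each residue class modulo $d$.*

**Proof.** For $x\in\mathbb R^N$ put
$$(Lx)(u)=\inf_{a\in A(u)}\{c(u,a)+p(u,a)\cdot x\},\qquad(Tx)_j=\int Lx\,d\nu_j.$$
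With $x_n=(\int V_n\,d\nu_j)_j$ we have $V_{n+1}=Lx_n$ and $x_{n+1}=Tx_n$.

The function $(Lx)(u)$ is globally subanalytic in $(x,u)$. By Comte, Lion and Rolin [6], a convergent parametric integral of a globally subanalytic function is a polynomial in globally subanalytic functions and their logarithms. So $T$ is definable in $\mathbb R_{\rm an,exp}$.

For a mixture, $T$ is nonexpansive in the maximum norm. Otherwise we may assume that the $p_j$ are linearly independent and use the definable norm $\|x\|=\sup_{u,a}|p(u,a)\cdot x|$. Then $T$ is nonexpansive because
$$p(u,a)\cdot(Tx-Ty)=\int(Lx-Ly)\,dP(u,a,\cdot).$$
In both situations $L$ is nonexpansive into the bounded functions on $V$.

Take $h$ from theorem 6 and put $W(t,u)=(Lh(t))(u)$. Since $h(n)-h(n-1)$ converges, $x_{n-1}-h(n)$ is bounded. This gives the first statement of a. The others follow because $W(t,u)=O(t)$ and every element of $H$ has a limit in $[-\infty,\infty]$.

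For a mixture, theorem 9 shows that $x_{n-1}-h(n)$ has a limit $b$ along each residue class. Along that class $V_n=L(h(n)+b)+o(1)$. The germ $(L(h+b))(u)-W(\cdot,u)$ is a bounded element of $H$, so it converges. This proves b.

For c, take $\tilde h$ from theorem 9 for the multiples of $d$. Let $n_0$ be a large multiple of $d$. Put $\tilde x_n=x_n$ for $n<n_0$, and put $\tilde x_{kd+r}=T^r\tilde h(kd)$ for $kd\ge n_0$ and $0\le r<d$. Then
$$\sup_n|\tilde x_n-x_n|\le2\varepsilon,\qquad\sum_n|\tilde x_{n+1}-T\tilde x_n|\le3\varepsilon.$$
Using one definable choice function, let $f_{n+1}(u)$ attain the infimum in $(L\tilde x_n)(u)$ to within $\varepsilon2^{-n-1}$. Along each residue class its coordinates are eventually values of elements of $H$, and so they are eventually monotone.

Let $C_n$ be the costs of $(f_n,\dots,f_1)$ and put $\Delta_n=\max_j(\int C_n\,d\nu_j-\tilde x_{n,j})$. Then $\Delta_0=0$ and
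$$C_{n+1}\le L\tilde x_n+\Delta_n+\varepsilon2^{-n-1},\qquad\Delta_{n+1}\le\Delta_n+\varepsilon2^{-n-1}+|\tilde x_{n+1}-T\tilde x_n|.$$
Hence $C_n\le V_n+6\varepsilon$ for all $n$. Replace $\varepsilon$ by $\varepsilon/6$. □

The first example shows that on a continuum of states $W$ need not be a sum of fractional powers of $n$ with a logarithmic error.

**Example 1.** Let $V$ consist of the square $[0,1]^2$ and an absorbing state without costs, and let $V_0=0$. In $u=(u_1,u_2)$ there are two actions. The first costs 0, and the next state is uniform on the square. The second costs $-1$ and leads to absorption with probability $u_1u_2$; otherwise the next state is uniform on the square.

Let $-y_n$ be the integral of $V_n$ over the square. Then
$$V_{n+1}(u)=-y_n-(1-u_1u_2y_n)^+.$$
The product $u_1u_2$ has density $-\log s$ on $(0,1)$. So $y_1=1$ and
$$y_{n+1}=y_n+\frac{2\log y_n+3}{4y_n}.$$
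The function $G(y)=2e^{-3}\operatorname{li}(e^3y^2)$ has derivative $4y/(2\log y+3)$. Hence $G(y_{n+1})-G(y_n)=1+O(y_n^{-2}\log y_n)$. This gives first $G(y_n)\sim n$ and then $G(y_n)=n+O(\log n)$. For $u_1u_2>0$ we obtain
$$V_n(u)=-e^{-3/2}\sqrt{\operatorname{li}^{-1}(e^3n/2)}+o(1)\sim-\sqrt{\tfrac12n\log n}.$$

The second example shows that finite rank cannot be weakened to quasi-compactness, even for semi-algebraic data.

**Example 2.** Let $V=[0,1]\cup\{s\}$, $V_0=0$ and $b=10^4$. In $s$ one chooses $a\in[0,1]$, pays $-a$ and moves to $a$. There are no other costs or decisions. State 1 is absorbing. From $u<1$ the process moves to $\min\{1,bu\}$ with probability $b^{-2}$, and otherwise to $s$. Every stationary transition operator is within $b^{-2}$ of an operator of finite rank, so it is quasi-compact.

An action $a\in[b^{-j},b^{1-j})$ leads to absorption before the next return to $s$ with probability $b^{-2j}$. Absorption occurs at most once, so the actions with $j\le k$ earn at most $b^{k+1}$ in total expectation. The other actions earn at most $b^{-k}$ per period. Therefore
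$$-V_n(s)\le2b^{k+1}=200\sqrt n\qquad\text{for }n=b^{2k+1}.$$

For $n=b^{2k}$, always use $a=\frac12b^{1-k}$. The probability of no absorption in $n$ periods is at least $\frac14$, so the expected number of visits to $s$ is at least $n/16$. Therefore
$$-V_n(s)\ge b\sqrt n/32>300\sqrt n\qquad\text{for }n=b^{2k}.$$
Thus $V_n(s)/\sqrt n$ has no limit, and $V_n(s)$ is not within a bounded distance of an element of $H$.

**Remark.** For a finite state space no integration is needed, and theorem 10 holds for data definable in any o-minimal structure. Theorem 9 also applies directly to finite-state zero-sum games with a definable Shapley operator [4], and to risk-sensitive operators
$$(Tx)_i=\inf_a\Big\{c(i,a)+\log\sum_jp_j(i,a)e^{x_j}\Big\}$$
with bounded definable data.

More generally, let $F$ be a definable, order-preserving self-map of $(0,\infty)^N$ which is homogeneous of degree one. Then $\log\circ F\circ\exp$ is definable and nonexpansive in the maximum norm. By theorem 9, all ratios of coordinates of $F^nx$ converge in $[0,\infty]$ along residue classes. So the normalized iterates have finitely many limit points, even if $F$ has no positive eigenvector. Without definability the set of limit points can contain a continuum (Lins [11]).
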